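# Independent Learning of Nash Equilibria in Partially Observable Markov Potential Games with a Shared Hidden State

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider potential games in which all players watch one hidden Markov chain through private sensors. Each player must predict what the others have seen, so a best response to finite-window policies may need a longer window, a response to that a longer one still, and so on. Earlier efficient algorithms avoid this regress by decoupling the players or by letting them share observations. We show that the regress can be cut off when the chain is mixing and uncontrolled. If all players replace their older observations by those of one suitably chosen past episode, the loss of potential is exponentially small in the window length. Windows of logarithmic length therefore support approximate Nash equilibria and near-optimal team policies. We derive an independent learning algorithm whose sample and computational complexity, for fixed mixing constants and observation alphabet, is polynomial in the number of players, the horizon and the inverse accuracy. The exponent has the optimal order. The result extends to controlled local dynamics that restart between shared signals, a class that contains the decoupled games studied previously. Without restarts, one public coin per step makes approximate equilibria PSPACE-hard.

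## 1 Introduction

Interacting agents often observe the same hidden process through different sensors. Radios share a fading channel, traders a market regime, and energy producers the weather. In the resulting partially observable Markov game (POMG), an observation informs a player both about the state and about what the other players believe.

**Finite windows under partial observability.** For a single agent, filter stability or observability makes a short window of the history nearly sufficient [2, 3]. For several agents, general sample-efficient methods are known, but they rely on intractable oracles [4]. Finite-memory guarantees have been obtained in the common-information framework, where the players pool part of their histories [5, 6, 7].

Closest to our work, Jordan and Kamgarpour [1] give a quasi-polynomial independent learning algorithm for potential games, assuming filter stability, full-support observations and concentrability. In their model, states and observations are independent across players, so no player learns anything about another. They ask where the boundary of tractability lies.

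**A shared hidden state.** Once observations are correlated, the usual window argument no longer closes. Suppose the other players use their last $m$ observations. To predict them, a player must estimate the state $m$ steps ago, for which still older observations are useful. This is the problem of forecasting the forecasts of others [8]. A potential limits the number of $\epsilon$-improvements to order $1/\epsilon$, but each improvement may lengthen the window. The resulting complexity bound is exponential in $1/\epsilon$.

We undo the growth of the window after every improvement by a joint operation that we call *splicing*.

**Contributions.**

1. For a mixing uncontrolled state and arbitrarily correlated private observations, windows of logarithmic length support approximate equilibria and near-optimal team policies (Theorem 1).
2. We give an independent learning algorithm whose final policy is an $\epsilon$-approximate equilibrium. Under one-step mixing, it avoids exponential dependence on the number of players (Theorem 2). The window length and the exponent have the optimal order (Proposition 1).
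3. We allow controlled local dynamics that restart between shared signals (Theorem 3). A special case is the guarantee of [1], without its concentrability and full-support assumptions and with an exponent that does not depend on $\epsilon$.
4. Without restarts, the problem is PSPACE-hard for two players with a common reward whose dynamics share only a public coin (Theorem 4).

**Origin of the tools.** We use Markov chain splitting [9] and the idea of a strong stationary time [10]. Comparing information structures in teams through shared randomness is the approach of [11]. When rewards differ across players, our algorithm passes scores through the players' own payoffs, as is done through collisions in multiplayer bandits [12]. That step rests on the symmetry of cross differences in potential games [13]. The hardness proof uses Shamir's weak verifier [14].

Section 2 defines the model and Section 3 develops splicing. Sections 4 and 5 give the algorithm and its guarantee, and Section 6 adds control. Proofs are in the appendices.

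## 2 Problem setting

**POMG.** Write $[n]=\{1,\dots,n\}$. There are $N$ players and $H$ steps. The hidden state $s_h$ is a finite Markov chain with kernels $\mathbb P_h(s'\mid s)$ that do not depend on the actions. Let $\mu_h$ be the law of $s_h$.

At step $h$, a joint observation $o_h=(o_{1,h},\dots,o_{N,h})$ is drawn from a kernel $\mathbb O_h(\cdot\mid s_h)$, which need not be a product. Player $i$ sees $o_{i,h}\in\mathcal O_i$, chooses $a_{i,h}\in\mathcal A_i$, and receives a reward in $[0,1]$ with mean $r_{i,h}(s_h,a_h)$. We assume $|\mathcal A_i|\le A$ and $|\mathcal O_i|\le O$, with $O\ge2$.

**Policies and Nash equilibria.** As in [1], a policy maps a player's own observations and past actions to a distribution over actions. Rewards are used for learning but are not inputs to a policy. A profile is an $\epsilon$-approximate Nash equilibrium if no player can raise its expected total reward by more than $\epsilon$ with any full-history policy.

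**Potential structure.**

**Assumption 1.** There are functions $\phi_h$ such that, for all $i,h,s,a,a_i'$,
$$r_{i,h}(s,a_i',a_{-i})-r_{i,h}(s,a)=\phi_h(s,a_i',a_{-i})-\phi_h(s,a).$$

We normalize $\min_a\phi_h(s,a)=0$. Changing one action at a time then shows that $\phi_h\in[0,N]$.

**Mixing.**

**Assumption 2.** There are an integer $g\ge1$, a number $\rho\in(0,1]$, and distributions $q_t$ on sequences of $g-1$ joint observations such that, for all $t\le H-g$ and all $s,s',x$,
$$P(o_{t+1:t+g-1}=x,\ s_{t+g}=s'\mid s_t=s)\ \ge\ \rho\,q_t(x)\,\mu_{t+g}(s').$$

Two standard situations are covered.

- *One-step mixing.* If $\mathbb P_t(s'\mid s)\ge\rho\,\mathbb P_t(s'\mid\tilde s)$ for all $s,\tilde s,s'$, averaging over $\tilde s\sim\mu_t$ gives the assumption with $g=1$. The sensors and their number are unrestricted.
- *Any irreducible aperiodic chain with noisy sensors.* Choose $g$ such that all $g$-step transition probabilities are at least some $p>0$. Suppose the sensors are conditionally independent and every observation has probability at least $\beta>0$. Then a point mass $q_t$ works with $\rho=p\beta^{N(g-1)}$. Here $\rho$ depends on $N$.

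## 3 Approximating POMGs by splicing histories

Fix a step $h$. A *rule* for player $i$ is a map $f_i:\mathcal O_i^h\to\mathcal A_i$. It has *window $m$* if it depends only on the last $m$ observations. For a profile $f$ of rules, define
$$V_i(f)=\mathbb E\,r_{i,h}(s_h,f(o_{1:h})),\qquad \Phi(f)=\mathbb E\,\phi_h(s_h,f(o_{1:h})),$$
$$\operatorname{gap}_i(f)=\max_{f_i'}V_i(f_i',f_{-i})-V_i(f).$$
A change of $f_i$ changes $V_i$ and $\Phi$ by the same amount.

Every policy is a mixture of sequences of rules, and actions do not affect later observations. It therefore suffices to find, for each $h$, a profile whose gaps are at most $\epsilon/H$.

### 3.1 Splicing

Let $t\le h$ and let $x=(x_1,\dots,x_N)$ be a joint observation history of length $t-1$. The *splice* $f^{t,x}$ is the profile
$$f_i^{t,x}(o_{i,1:h})=f_i(x_i,\,o_{i,t:h}).$$
Every player acts as if its past before step $t$ had been $x_i$. Player $i$ needs only $x_i$ to do this.

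From now on $m$ is a multiple of $g$, and $\lambda=(1-\rho)^{m/g}$. For a function $w(s,a)$ with values in $[0,B]$, write $U(f)=\mathbb E\,w(s_h,f(o_{1:h}))$.

**Lemma 1.** Let Assumption 2 hold and let $m<e\le h$. On an extension of the probability space of $(o_{1:h},s_h)$ there is a random time $\tau\in\{e-m+1,\dots,e\}\cup\{\infty\}$ with $P(\tau=\infty)=\lambda$ and the following property. Put $\nu(t,x)=P(\tau=t,\ o_{1:t-1}=x)$ for finite $t$. Then, for all $w$ and $f$,
$$0\ \le\ U(f)-\sum_{t,x}\nu(t,x)\,U(f^{t,x})\ \le\ \lambda B. \tag{1}$$

**Proof overview.** Under Assumption 2, the chain occasionally restarts from its own marginal law. No player observes these restarts. Conditioning on the *most recent* restart would distort the later trajectory, since it excludes further restarts. We condition on the *earliest* restart in the interval. The later trajectory then has exactly its ordinary law and is independent of the past. The past therefore acts only as shared randomness.

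### 3.2 Finite-window Nash equilibria

Let $\mathcal W=\{\max(1,h-m+1),\dots,h\}$. A splice at any $t\in\mathcal W$ has window $m$.

**Lemma 2.** Under Assumption 2, the following hold for every profile $f$.

(a) Some splice with $t\in\mathcal W$ satisfies $U(f^{t,x})\ge U(f)-\lambda B$.

(b) Let $4\lambda\le\eta\le1$, and let $\tilde o$ be the observations of a fresh episode. With probability at least $\eta/4$, some $t\in\mathcal W$ satisfies $U(f^{t,\tilde o_{1:t-1}})\ge U(f)-\eta B$.

(c) If $f_{-i}$ has window $m$, some rule of window $2m$ is within $\lambda$ of player $i$'s best response value.

**Theorem 1.** Under Assumptions 1 and 2, there is a deterministic $\epsilon$-approximate Nash equilibrium with window
$$m=g\lceil\rho^{-1}\ln(NH/\epsilon)\rceil$$
for every $\epsilon\in(0,1)$. If the reward is common, then for every multiple $m$ of $g$, the best window-$m$ profile is within $H(1-\rho)^{m/g}$ of the best full-history profile.

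Neither bound depends on the sizes of the state, action or observation spaces.

## 4 Independent Nash equilibrium learning algorithm

Theorem 1 comes from a global maximizer of the potential, which we cannot afford to compute. The algorithm instead alternates a best response, which may double the window, with a splice, which restores it.

**Independent learning protocol.** We use the feedback model of [1]. Over repeated episodes, each player sees only its own observations, actions and rewards. There is no mediator, message channel or shared random seed. The players know their own indices and the parameters below, and follow a schedule fixed in advance.

Given $\epsilon,\delta\in(0,1/2]$, set
$$\epsilon_0=\frac\epsilon H,\qquad K=N\Big(\Big\lfloor\frac{4N}{\epsilon_0}\Big\rfloor+1\Big),\qquad \xi=\frac{\epsilon_0}{160N^3K},$$
$$m=g\Big\lceil\frac{\ln(1/\xi)}\rho\Big\rceil,\qquad T=\Big\lceil\frac{32N}{\epsilon_0}\ln\frac{3\cdot2^NHK}{\delta}\Big\rceil .$$
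Note that $\lambda\le\xi$. To *probe* a profile, the players use it for a fixed number of episodes and average their own step-$h$ rewards. A probe is *accurate* if every average is within $\xi$ of its mean.

**Algorithm 1** (run separately for each step $h$). Start from a profile $f=\bar f$ of constant rules. For $k=1,\dots,K$, with $i$ cycling through $[N]$:

1. **Respond.** While the others play $f_{-i}$, player $i$ learns a rule $f_i^+$ that is $2\xi$-optimal among rules of window $2m$. Let $f^0=(f_i^+,f_{-i})$.
2. **Test.** Probe $f$ and $f^0$. Player $i$ is *active* if its estimated gain is at least $\theta_k=\epsilon_0/2+10k\xi$.
3. **Record.** Play $T$ fresh episodes, in which each player stores its own observations. Let $f^1,\dots,f^J$ be the splices of $f^0$ with these episodes at all $t\in\mathcal W$. Thus $J\le mT$.
4. **Select.** Run the coalition procedure below. If $i$ is active, a set of players containing $i$ adopts one of $f^1,\dots,f^J$. All other players keep their rules.

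Return the final $f$.

### 4.1 Selecting a splice

If all players receive the same reward, selection is immediate. They all know whether $i$ is active, and they can probe the splices and adopt the best one.

In a general potential game, nobody observes the potential. However, if one player's choice changes another's incentives, the reverse effect has the same size. Both players can detect it and use it to exchange bits. We grow a coalition from the active player along such interactions, until the remaining players are irrelevant to the choice.

For $C\subseteq[N]$, $0\le j\le J$ and $0\le u,v\le N$, define the profile $y(j,u,v)$ as follows:

- a member $l\in C$ plays $f^j_l$ if $l\le u$, and $f_l$ otherwise;
- an outsider $l\notin C$ plays $f_l$ if $l\le v$, and $\bar f_l$ otherwise.

A player needs to know only its own membership to take part. For $u,v\in[N]$, let
$$\kappa(j,u,v)=\Phi(y(j,u,v))-\Phi(y(j,u-1,v))-\Phi(y(j,u,v-1))+\Phi(y(j,u-1,v-1)).$$
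If $u\in C$ and $v\notin C$, these four profiles differ only in the rules of players $u$ and $v$. Otherwise the terms cancel in pairs and $\kappa=0$. In both cases, replacing $\Phi$ by $V_u$ or by $V_v$ gives the same number. Hence accurate probes let both $u$ and $v$ estimate $\kappa$ within $4\xi$.

**Coalition procedure.** Start with $C=\{i\}$ if $i$ is active, and $C=\emptyset$ otherwise.

- *Grow.* In phase $p=1,\dots,N$, probe all $y(j,u,v)$. An outsider $v$ joins at the end of the phase if its estimate of some $|\kappa(j,u,v)|$ is at least $(13+8p)\xi$.
- *Score.* Each member $u$ scores each $j\ge1$ by its phase-$N$ estimate of $V_u(y(j,u,N))-V_u(y(j,u-1,N))$, rounded to a multiple of $\xi$.
- *Pool.* The members exchange scores through further probes (Appendix B). They adopt the splice with the largest total score, breaking ties by index.

## 5 Convergence to Nash equilibrium

The next lemma reduces selection to a game in which outsiders play constant rules. Splicing leaves constant rules unchanged, so Lemma 2 applies to that game.

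**Lemma 3.** Suppose Assumption 1 holds and all probes are accurate. If $i$ is inactive, the procedure leaves $f$ unchanged. If $i$ is active, it ends with a set $C\ni i$ and a window-$m$ profile $f'$ satisfying
$$\Phi(f')\ \ge\ \Phi(f^0)+\max_{j\ge1}\Phi(f^j_C,\bar f_{-C})-\Phi(f^0_C,\bar f_{-C})-20N^3\xi .$$

**Theorem 2.** Let Assumptions 1 and 2 hold. With probability at least $1-\delta$, Algorithm 1 returns an $\epsilon$-approximate Nash equilibrium. Its number of episodes and its running time are at most
$$\Big(\frac{NH}{\epsilon}\Big)^{c\,g\rho^{-1}\ln O}\operatorname{poly}\big(A,\ln(1/\delta)\big),$$
where $c$ is a universal constant.

**Proof overview.** An active player raises the potential by at least $\epsilon_0/2$, and splicing gives back at most $\epsilon_0/4$. Some pass through the players must therefore have no active player. The increasing thresholds $\theta_k$ keep the profile fixed from then on.

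**Efficiency.** For fixed $g,\rho,O$, the bound is polynomial in all remaining parameters. It does not involve the number of hidden states. Among bounds with this property, the order $\rho^{-1}\ln O$ of the exponent cannot be improved.

**Proposition 1.** Let $\rho\le1/2$, $\epsilon\le1/16$, and $k_0=\ln(1/(8\epsilon))/(2\rho)$. Consider one-player, two-action instances satisfying Assumption 2 with $g=1$, with horizon of order $k_0$.

(a) In some instance, every $\epsilon$-approximate equilibrium needs a window of at least $k_0$ observations.

(b) A learner that succeeds on every instance with probability at least $1-\epsilon$ needs at least $4\epsilon\,O^{k_0}$ episodes.

## 6 Controlled local dynamics

### 6.1 Local dynamics that restart

Replace each step $h$ by an *epoch*. After seeing $o_{i,h}$, each player controls its own partially observed local process for $L$ steps. The local processes are decoupled as in [1]. They start afresh in each epoch, and their initial laws and kernels do not depend on $s_h$.

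At each of the $L$ steps, player $i$ receives a reward in $[0,1]$ that may depend on $s_h$ and on all local states and actions. For each value of $s_h$, we assume the stagewise potential condition of [1]: player $i$'s reward differs from a common function by a term that does not depend on its own local state and action. The payoff of an epoch is the average of its rewards.

We also assume local filter stability with rate $\rho'\in(0,1]$. That is, two local histories of equal length with the same last $\ell$ action-observation pairs induce posteriors within total variation $(1-\rho')^\ell$. Let $A$ and $O$ also bound the local alphabets.

**Theorem 3.** In the epoch model, under Assumption 2, an $\epsilon$-approximate Nash equilibrium can be learned independently with probability at least $1-\delta$. The number of episodes and the running time are at most
$$\Big(\frac{NHL}{\epsilon}\Big)^{c\,(g\ln O/\rho+\ln(AO)/\rho')}\operatorname{poly}\big(\ln(1/\delta)\big).$$

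**Comparison with prior work.** A single epoch with a trivial shared state is the model of [1]. There the bound is $(NL/\epsilon)^{c'\ln(AO)/\rho'}$ up to logarithmic factors, for a universal $c'$. It needs no concentrability coefficient and no lower bound on observation probabilities.

### 6.2 Local dynamics that persist

Hardness without information sharing is known for coupled dynamics [5]. We show that it already arises when each player controls only its own local state.

**Theorem 4.** Fix a rational $\rho\in(0,1)$. From a quantified Boolean formula, one can compute in polynomial time a two-player common-reward POMG, given by explicit tables, and an inverse-polynomial $\epsilon$, with the following properties.

(a) The state is $(z_h,y_{1,h},y_{2,h})$. Here $z_h$ is a fresh fair coin seen by both players. The local state $y_{i,h+1}$ is drawn independently from a law that depends only on $a_{i,h}$. Apart from the coin, player $i$ observes only a signal of $y_{i,h}$.

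(b) $\mathbb P_h(s'\mid s,a)\ge\rho\,\mathbb P_h(s'\mid\tilde s,\tilde a)$ for all arguments.

(c) The value of any $\epsilon$-approximate Nash equilibrium, known within $\epsilon$, determines whether the formula is true.

In these games, the next state is independent of the current one given the actions, so the filters forget in one step. Values can be estimated by simulation. Hence computing and executing an approximate equilibrium in quasi-polynomial time would place PSPACE in randomized quasi-polynomial time.

**Proof overview.** Player 2 plays the prover in an interactive proof and also reports the configurations of a small-space verifier. Player 1 is rewarded for remembering one secretly chosen coin. This discourages player 2 from misreporting old coins.

## 7 Conclusion

Private observations of a shared mixing state do not prevent efficient equilibrium learning in potential games. A best response may need a longer window, but the players can jointly shorten their windows again at negligible cost. Combining shared signals with persistent local control makes the problem PSPACE-hard.

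**Limitations and future work.** The algorithm needs a common schedule and valid values of $g$ and $\rho$. When rewards differ, it signals through payoffs, and we do not know whether simple uncoordinated dynamics achieve the same bound. Assumption 2 concerns the whole shared state, so $\rho$ can be small when that state has many separately mixing components. Deviations that use rewards observed within an episode are outside our model.

## References

[1] P. Jordan and M. Kamgarpour. Independent learning of Nash equilibria in partially observable Markov potential games with decoupled dynamics. arXiv:2605.06377, 2026.

[2] A. D. Kara and S. Yüksel. Near optimality of finite memory feedback policies in partially observed Markov decision processes. *JMLR*, 2022.

[3] N. Golowich, A. Moitra, and D. Rohatgi. Learning in observable POMDPs, without computationally intractable oracles. *NeurIPS*, 2022.

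[4] Q. Liu, C. Szepesvári, and C. Jin. Sample-efficient reinforcement learning of partially observable Markov games. *NeurIPS*, 2022.

[5] X. Liu and K. Zhang. Partially observable multi-agent reinforcement learning with information sharing. arXiv:2308.08705, 2023.

[6] W. Yang and T. T. Doan. Internal state-based policy gradient methods for partially observable Markov potential games. arXiv:2604.00433, 2026.

[7] L. Sang and C. Maheshwari. Nash approximation gap in truncated infinite-horizon partially observable Markov games. arXiv:2604.05131, 2026.

[8] E. Nummelin. A splitting technique for Harris recurrent Markov chains. *Z. Wahrscheinlichkeitstheorie verw. Gebiete*, 1978, is cited as [9] below; reference [8] is: R. M. Townsend. Forecasting the forecasts of others. *Journal of Political Economy*, 1983.

[9] E. Nummelin, as above; and K. B. Athreya and P. Ney. A new approach to the limit theory of recurrent Markov chains. *Transactions of the AMS*, 1978.

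[10] D. Aldous and P. Diaconis. Strong uniform times and finite random walks. *Advances in Applied Mathematics*, 1987.

[11] E. Lehrer, D. Rosenberg, and E. Shmaya. Signaling and mediation in games with common interests. *Games and Economic Behavior*, 2010.

[12] E. Boursier and V. Perchet. SIC-MMAB: Synchronisation involves communication in multiplayer multi-armed bandits. *NeurIPS*, 2019.

[13] D. Monderer and L. S. Shapley. Potential games. *Games and Economic Behavior*, 1996.

[14] A. Shamir. IP = PSPACE. *Journal of the ACM*, 1992.

[15] A. Shen. IP = PSPACE: Simplified proof. *Journal of the ACM*, 1992.

[16] R. I. Brafman and M. Tennenholtz. R-max: A general polynomial time algorithm for near-optimal reinforcement learning. *JMLR*, 2002.

## A Proofs for Section 3

### A.1 Proof of Lemma 1

Let $n=m/g$ and $t_j=e-m+jg$ for $0\le j\le n$. Generate states and observations up to step $t_0$ as usual. Then, for $j=1,\dots,n$:

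1. Toss an independent coin with heads probability $\rho$.
2. On heads, draw $(o_{t_{j-1}+1:t_j-1},s_{t_j})$ from $q_{t_{j-1}}\otimes\mu_{t_j}$. On tails, draw it from
$$\frac{P(\,\cdot\mid s_{t_{j-1}})-\rho\,q_{t_{j-1}}\otimes\mu_{t_j}}{1-\rho},$$
which is a distribution by Assumption 2. If $\rho=1$, tails never occurs.
3. Draw $o_{t_j}$ from $\mathbb O_{t_j}(\cdot\mid s_{t_j})$.

After step $t_n$, continue as usual. Averaging over each coin recovers the original kernel, so $(o_{1:h},s_h)$ has the correct law.

Let $\tau=t_j$ if the first head is coin $j$, and $\tau=\infty$ if there is no head. Then $P(\tau=\infty)=\lambda$.

Condition on $\tau=t_j$ and $o_{1:t_j-1}=x$. By the product form in step 2, $s_{t_j}$ has law $\mu_{t_j}$. All later coins are independent of the conditioning event, so the process continues with its original kernels. Hence $(o_{t_j:h},s_h)$ has its unconditional law, and
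$$\mathbb E\big[w(s_h,f(o_{1:h}))\mid\tau=t_j,\ o_{1:t_j-1}=x\big]=U(f^{t_j,x}).$$
The event $\tau=\infty$ contributes between $0$ and $\lambda B$ to $U(f)$. This proves (1). ∎

### A.2 Proof of Lemma 2

If $h\le m$, then (a) and (b) hold with $t=1$, because that splice is $f$ itself. Otherwise apply Lemma 1 with $e=h$.

(a) The measure $\nu$ has mass at most one and $U\ge0$. So (1) gives $U(f)\le\max_{t\in\mathcal W,\,x}U(f^{t,x})+\lambda B$.

(b) Call $(t,x)$ *good* if $U(f^{t,x})\ge U(f)-\eta B$, and let $p$ be the $\nu$-mass of the good pairs. Since $\nu$ has mass $1-\lambda$, (1) implies
$$-\lambda B\le\sum_{t,x}\nu(t,x)\big(U(f^{t,x})-U(f)\big)\le pB-(1-\lambda-p)\eta B.$$
Thus $p(1+\eta)\ge(1-\lambda)\eta-\lambda\ge\eta/2$, and $p\ge\eta/4$.

By the definition of $\nu$, $p$ is the probability that $\tau$ is finite and $(\tau,o_{1:\tau-1})$ is good. On that event, the episode has a good prefix with $t\in\mathcal W$.

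(c) The claim is trivial if $h\le2m$. Otherwise let $f_i'$ be a best response. Apply Lemma 1 to $(f_i',f_{-i})$ with $e=h-m$ and $w=r_{i,h}$. Each splice in (1) leaves $f_{-i}$ unchanged and gives player $i$ a rule of window $2m$. Conclude as in (a). ∎

### A.3 Proof of Theorem 1

At each step, let $f$ maximize $\Phi$ over window-$m$ profiles. By Lemma 2(a) with $w=\phi_h$, no profile of any window has potential above $\Phi(f)+N\lambda$. A unilateral gain equals the change in potential, so $\operatorname{gap}_i(f)\le N\lambda\le\epsilon/H$.

For a common reward, use $w=r_{1,h}$ and $B=1$, and sum over the steps. ∎

## B Algorithm details

**Learning a response.** Player $i$ chooses its step-$h$ action uniformly at random for
$$\big\lceil A^2\xi^{-2}\big(O^{2m}\ln A+\ln(6HK/\delta)\big)\big\rceil$$
episodes. It evaluates a window-$2m$ rule $f_i'$ by the average of
$$|\mathcal A_i|\cdot\text{reward}\cdot\mathbf 1\{a_{i,h}=f_i'(o_{i,1:h})\}.$$
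These terms are independent, lie in $[0,A]$, and have mean $V_i(f_i',f_{-i})$.

There are at most $A^{O^{2m}}$ rules. By Hoeffding's inequality, all estimates are within $\xi$, except with probability $\delta/(3HK)$. The empirical maximizer is then $2\xi$-optimal. It is found by maximizing separately for each window.

**Sending a bit.** A *channel* is a tuple $(p,j,u,v)$ with $u\ne v$. It refers to the four phase-$p$ profiles that define $\kappa(j,u,v)$. When the channel is used, all players other than $u$ and $v$ repeat their rules from those profiles.

The sender, say $v$, plays one of its two rules according to the bit. The receiver $u$ plays its two rules in two probes and computes the difference of its averages. It compares this with the two corresponding differences recorded in phase $p$, and decodes to the nearer one. The other direction is symmetric. A receiver *listens* to a channel only if its own phase-$p$ estimate of $|\kappa|$ was at least $13\xi$.

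**Pooling.** Each player holds a table with $N$ rows in a fixed-length encoding. Initially, a member's own row contains its scores, and all other rows are blank. In each of $N$ rounds, the current tables are sent over every channel in both directions. Each player copies the nonblank rows received on channels to which it listens.

The schedule does not depend on $C$. The number of probes per iteration is a fixed number $P$, at most a constant times $N^5J^2\ln(1/\xi)$. Each probe lasts $\lceil\xi^{-2}\ln(6NHKP/\delta)\rceil$ episodes. Its profile is determined by the past. By Hoeffding's inequality and a union bound, all probes are therefore accurate except with probability $\delta/3$.

## C Proofs for Section 5

### C.1 Proof of Lemma 3

If $C=\emptyset$, every $\kappa$ is zero and every estimate is at most $4\xi$ in absolute value. Nobody joins and no rule changes. Assume now that $i$ is active.

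*Nobody joins in phase $N$.* Suppose nobody joins in phase $p$. Then all $|\kappa|<(17+8p)\xi$. The next phase probes the same profiles, so its estimates are below $(21+8p)\xi$, which is its threshold. Thus nobody joins later either. Since $C$ can grow at most $N-1$ times, phase $N$ adds nobody. In that phase,
$$|\kappa(j,u,v)|\le(17+8N)\xi\le25N\xi. \tag{2}$$

*Pooling is correct.* On a channel to which the receiver listens, $|\kappa|\ge9\xi$. The newly measured difference is within $4\xi$ of the correct recorded difference. It is at least $|\kappa|-4\xi\ge5\xi$ from the other one. So every bit that is listened to is decoded correctly.

Suppose $v$ joined because of $(p,j,u,v)$. Its estimate was at least $21\xi$, so $|\kappa|\ge17\xi$. Hence $u$ was already a member, and $u$'s estimate was at least $13\xi$. Both players listen to this channel.

These two-way channels connect $C$. After $N$ rounds, every member therefore holds exactly the rows of $C$, and all members choose the same index $\hat\jmath\ge1$. The new profile $f'=(f^{\hat\jmath}_C,f_{-C})$ has window $m$.

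*The chosen splice is good.* Let $G(j)=\Phi(f^j_C,f_{-C})-\Phi(f)$. The exact scores of $j$ telescope to $G(j)$, and each reported score has error at most $3\xi$. Thus
$$G(\hat\jmath)\ge\max_{j\ge1}G(j)-6N\xi. \tag{3}$$
Telescoping in both indices gives, for every $j\ge0$,
$$\sum_{u,v}\kappa(j,u,v)=G(j)-\Phi(f^j_C,\bar f_{-C})+\Phi(f_C,\bar f_{-C}).$$
At most $N^2/4$ terms are nonzero, so by (2) the sum is at most $7N^3\xi$ in absolute value. Comparing $j$ with $0$ yields
$$G(j)\ge G(0)+\Phi(f^j_C,\bar f_{-C})-\Phi(f^0_C,\bar f_{-C})-14N^3\xi. \tag{4}$$
Finally, $G(0)=\Phi(f^0)-\Phi(f)$, because $f^0$ differs from $f$ only at $i\in C$. Combining (3) and (4) proves the lemma. ∎

### C.2 Proof of Theorem 2

*The good event.* Fix an iteration and a set $C\subseteq[N]$. The profiles $(f^j_C,\bar f_{-C})$ are the splices of $(f^0_C,\bar f_{-C})$, which is determined before the episodes are recorded. Apply Lemma 2(b) with $w=\phi_h$, $B=N$ and $\eta=\epsilon_0/(8N)\ge4\lambda$. Except with probability $e^{-T\eta/4}\le\delta/(3\cdot2^NHK)$,
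$$\max_{j\ge1}\Phi(f^j_C,\bar f_{-C})\ge\Phi(f^0_C,\bar f_{-C})-\epsilon_0/8. \tag{5}$$
By a union bound and Appendix B, the following all hold with probability at least $1-\delta$: inequality (5) is valid for every step, iteration and set $C$; every response is $2\xi$-optimal; and every probe is accurate. We work on this event.

*Progress.* If $i$ is active, then $\Phi(f^0)-\Phi(f)\ge\theta_k-2\xi\ge\epsilon_0/2$. By Lemma 3, (5) and $20N^3\xi\le\epsilon_0/8$, the iteration raises $\Phi$ by at least $\epsilon_0/4$. Inactive iterations change nothing.

Since $\Phi\in[0,N]$, at most $\lfloor4N/\epsilon_0\rfloor$ iterations are active. By the choice of $K$, some complete pass through the players has no active iteration.

*The final profile.* By Lemma 2(c), the true gain of $f_i^+$ lies between $\operatorname{gap}_i(f)-3\xi$ and $\operatorname{gap}_i(f)$. The estimated gain is therefore within $5\xi$ of $\operatorname{gap}_i(f)$.

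If $k$ is player $i$'s iteration in the inactive pass, then $\operatorname{gap}_i(f)<\theta_k+5\xi$. As long as $f$ is unchanged, its later estimates are below $\theta_k+10\xi=\theta_{k+1}$. By induction, no later iteration is active. The returned profile satisfies
$$\operatorname{gap}_i(f)\le\epsilon_0/2+15K\xi\le\epsilon_0\qquad\text{for all }i.$$
Summing over the steps gives an $\epsilon$-approximate equilibrium.

*Complexity.* By Appendix B, the episode count and running time are polynomial in $N,H,A,1/\epsilon,\ln(1/\delta)$ and $O^{2m}$. Moreover,
$$1/\xi\le800N^5H^2/\epsilon^2,\qquad O^{2m}\le O^{2g}\,\xi^{-2g\ln O/\rho}.$$
Since $NH/\epsilon\ge2$ and $O\ge2$, the stated bound follows. ∎

### C.3 Proof of Proposition 1

Let $k$ be the largest integer with $(1-\rho)^{k-1}\ge8\epsilon$. Since $-\ln(1-\rho)\le2\rho$, we have $k\ge k_0$.

Take $H=k$ and the state space $[O]^k$, with a uniform initial state. With probability $\rho$, a transition redraws the whole state uniformly. Otherwise it deletes the first symbol and appends a uniform one. The uniform law is stationary, so Assumption 2 holds with $g=1$.

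The player observes the last symbol of the state. The only reward is $\mathbf 1\{a_k=F(s_k)\}$ at step $k$, for a Boolean function $F$. With probability at least $8\epsilon$ there is no redraw, and then $s_k=o_{1:k}$.

(a) Take $O=2$ and let $F$ be the first symbol. Given any pattern of redraws, $F(s_k)$ is uniform and independent of $o_{2:k}$. Windows shorter than $k$ thus have value $1/2$. Playing $o_1$ has value at least $1/2+4\epsilon$.

(b) Draw $F$ uniformly at random. Averaged over $F$, playing $F(o_{1:k})$ has value at least $1/2+4\epsilon$.

A learner using $n$ episodes receives information about $F$ only at the final states of those episodes. A fresh final state is among them with probability at most $n/O^k$. The learner's expected value is therefore at most $1/2+n/(2O^k)$.

If it succeeds with probability $1-\epsilon$, its expected gap is at most $2\epsilon$. Hence $n\ge4\epsilon O^k$. ∎

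## D Proofs for Section 6

### D.1 Proof of Theorem 3

*Reduction.* Regard a deterministic local policy for one epoch as a single action in the model of Section 2. Player $i$'s reward minus the stage potential depends only on $s_h$ and on the other players' local variables. Given $s_h$, the law of those variables does not depend on $i$'s local policy. So Assumption 1 holds for epoch payoffs.

A deviating player could also use its local histories from earlier epochs. Given $o_{i,1:h}$, these are independent of $(s_h,o_{-i,1:h})$ and of the current epoch's randomness. They amount to private randomization and give no extra gain.

The proof of Theorem 2 uses the size of the action set only in the Respond step. It remains to implement that step with failure probability $\delta'=\delta/(3HK)$. We use R-max [16] on windows.

*Cells.* Put $\zeta=\xi/(4L)$ and $\ell=\lceil\ln(1/\zeta)/\rho'\rceil$. A *cell* consists of:

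- the player's last $2m$ observations of the shared state, denoted $\omega$;
- the local time;
- the last $\ell$ local action-observation pairs, or the whole local history if it has fewer pairs;
- the current local action.

There are $M\le O^{2m}L(AO)^{\ell+1}$ cells.

Given $\omega$, the player's local process is independent of $s_h$ and of the other local processes. Given also the local history and action, the mean reward is therefore the posterior average of a fixed $[0,1]$-valued function of the local state. The law of the next local observation is a posterior average as well. By filter stability, within a cell the mean rewards differ by at most $\zeta$, and the observation laws differ by at most $\zeta$ in total variation.

Estimate both from the first $n$ visits to the cell, and call the cell *known* after those visits. Take $n$ to be a sufficiently large constant times $O^2\zeta^{-2}\ln(MO/\delta')$. A cell is visited at most once per episode. Apply Azuma's inequality to its successive visits, conditioning on earlier episodes, on $\omega$, and on the current local history and action. With probability $1-\delta'/2$, the estimates in every known cell are within $2\zeta$ of the truth at every history in that cell.

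*Planning.* In each episode, play an optimal policy $\pi$ of the estimated window model, in which an unknown cell pays $1$ for all remaining steps. Let $\hat V$ be its value in that model. Let $V^\pi$ be its true value, and $V^*$ the optimal value among policies that use $\omega$ and the full local history. All values are divided by $L$.

Before this division, a Bellman backup at a known cell has error at most $2\zeta L$. Backward induction gives
$$\hat V\ge V^*-2\zeta L,\qquad V^\pi\ge\hat V-2\zeta L-p_\pi,$$
where $p_\pi$ is the probability of meeting an unknown cell. So $\pi$ is $(\xi+p_\pi)$-optimal.

*Stopping.* Stop after $\lceil\xi^{-1}\ln(2(nM+1)/\delta')\rceil$ consecutive episodes that meet no unknown cell. At most $nM$ episodes meet one, and the policy changes only after such episodes. There are thus at most $nM+1$ runs with a fixed policy. The probability of stopping in a run with $p_\pi>\xi$ is at most $\delta'/2$.

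The output is therefore $2\xi$-optimal with probability $1-\delta'$. Its cost and description length are polynomial in $M$, $1/\xi$ and $\ln(1/\delta')$. Substituting $m$ and $\ell$ proves the theorem. ∎

### D.2 Proof of Theorem 4

We use Shamir's theorem that PSPACE has public-coin proofs with a logarithmic-space verifier that may reread its coins [14], in the following form.

**Fact.** From a quantified Boolean formula one can compute in polynomial time a polynomially bounded integer $n$, finite sets $Q$ and $X$, a configuration $q_1\in Q$, an accepting subset of $Q$, and tables
$$p_h:Q\to[h],\qquad \Gamma_h:Q\times X\times\{0,1\}\to Q\qquad(h\in[n])$$
with the following property. At step $h$, a fair coin $z_h$ is tossed, a prover who knows $z_{1:h}$ sends $x_h\in X$, and
$$q_{h+1}=\Gamma_h(q_h,x_h,z_{p_h(q_h)}).$$
The largest probability $v$ that $q_{n+1}$ is accepting satisfies $v\ge2/3$ for a true formula and $v\le1/3$ for a false one.

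This form can also be read off Shen's protocol [15]. Make each variable occur a bounded number of times, so that every message is a polynomial of bounded degree over a binary field of polynomial size. The verifier then stores boundedly many field elements and counters. It takes each challenge from coins tossed after the message, and rereads old challenges when needed.

*Actions and dynamics.* Let $H=n$, $\mathcal A_1=[n]\times\{0,1\}$ and $\mathcal A_2=Q\times X\times\{0,1\}$. With $A=\max_i|\mathcal A_i|$, put
$$\eta=\frac{1-\rho}{2A},\qquad\sigma=\frac{\eta}{4n^2}.$$
The local state $y_{i,h}\in\mathcal A_i$ equals $a_{i,h-1}$ with probability $\eta$, and is uniform otherwise. For $h=1$, fix $a_{2,0}$ arbitrarily and let $a_{1,0}=(I,0)$, where $I$ is uniform on $[n]$.

Player 1 observes $I$ at step 1. The joint law of $(I,y_{1,1})$ specifies its initial distribution and observation kernel. Apart from $I$ and the coins, nothing is observed. This gives (a).

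For each local state, the ratio of any two transition probabilities is at least $(1-\eta)/(1-\eta+\eta A)\ge1-\eta A$. Since $(1-\eta A)^2\ge\rho$, property (b) holds.

*Rewards.* We define legal moves and conflicts.

- After action $(j,b)$, player 1's only *legal* action at step $h$ is $(j,z_h)$ if $j=h$, and $(j,b)$ otherwise.
- Player 2's action $(q,x,b)$ is *legal* if $q=\Gamma_{h-1}(a_{2,h-1})$, where $\Gamma_0\equiv q_1$.
- A *conflict* occurs at step $h$ if $a_{2,h}=(q,x,b)$ and $a_{1,h}=(p_h(q),1-b)$.

Let $\psi_{i,h}(y,z,a_i)$ indicate that $a_i$ is illegal after previous action $y$ when the coin is $z$. Let $\bar\psi_{i,h}(z,a_i)$ be its average over uniform $y$. The common reward at step $h$ is
$$-\sum_{i=1}^2\big(\psi_{i,h}(y_{i,h},z_h,a_{i,h})-(1-\eta)\bar\psi_{i,h}(z_h,a_{i,h})\big)-\sigma n\,\mathbf 1\{\text{conflict}\}+\sigma\,\mathbf 1\{h=n,\ \Gamma_n(a_{2,n})\text{ accepts}\}.$$
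It lies in $[-3,3]$. We work in these units with $\epsilon=\sigma/24$. Rescaling the rewards to $[0,1]$ divides $\epsilon$ by six.

Given $I$, the coins and all actions, $y_{i,h}$ still has the mixture law above. So the $i$-th term of the sum has conditional mean $\eta\,\mathbf 1\{a_{i,h}\text{ is illegal}\}$. If $D_i$ counts player $i$'s illegal moves, the value is
$$V=-\eta\,\mathbb E[D_1+D_2]+\sigma\,\mathbb E Z,\qquad Z=\mathbf 1\{\text{accept}\}-n\cdot\#\text{conflicts}\ \in[-n^2,1].$$

*When player 1 plays legally.* Let $\pi_1^\circ$ be the always-legal policy. It plays $(I,z_I)$ from step $I$ onward. Call player 2's action $(q,x,b)$ a *lie* if $b\ne z_{p_h(q)}$. Against $\pi_1^\circ$, a conflict occurs exactly when player 2 lies and $I=p_h(q)$. Since $I$ is independent of everything player 2 sees,
$$V(\pi_1^\circ,\pi_2)=\mathbb E\big[\sigma\mathbf 1\{\text{accept}\}-\sigma\,\#\text{lies}-\eta D_2\big].$$
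The integrand is nonpositive after any lie or illegal move, because $\eta\ge\sigma$. With neither, the reported configurations are the verifier's true configurations for the messages sent. Hence $V(\pi_1^\circ,\pi_2)\le\sigma v$. Equality holds for the policy $\pi_2^\circ$ that reports truthfully and sends optimal messages.

*Arbitrary equilibria.* Let $(\pi_1,\pi_2)$ be an $\epsilon$-approximate equilibrium, and put $d=\eta\,\mathbb ED_1$. Neither player's policy affects the other's observations, so $d$ depends only on $\pi_1$.

Couple $\pi_1$ with $\pi_1^\circ$ using the same $I$, coins and actions of player 2. The two plays coincide when $D_1=0$. Otherwise $\sigma Z$ changes by at most $2\sigma n^2=\eta/2$. For every $\pi_2'$, it follows that
$$d/2\ \le\ V(\pi_1^\circ,\pi_2')-V(\pi_1,\pi_2')\ \le\ 3d/2.$$
Player 1's equilibrium condition gives $d\le2\epsilon$. Player 2's condition then gives
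$$\sigma v\ \ge\ V(\pi_1,\pi_2)\ \ge\ V(\pi_1,\pi_2^\circ)-\epsilon\ \ge\ \sigma v-4\epsilon .$$
The value is thus at least $\sigma/2$ for a true formula and at most $\sigma/3$ for a false one. These thresholds are $4\epsilon$ apart, which proves (c). ∎
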